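\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BAL}{\textsc{$\mu$-$\nu$-Balance}}
\newcommand{\LC}{\textsc{Label-Cover}}
\newcommand{\SSS}{\mathcal S}
\newcommand{\FFF}{\mathcal F}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dens}{dens}
\newcommand{\boxit}[2]{\begin{center}\fbox{\parbox{5.8in}{%
 {\centering\scshape #1\par}\smallskip #2}}\end{center}}

\title{The approximation exponent of balancing spreads of influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of a social network often see only one side of a debate. To counter this, Becker, Cor\`o, D'Angelo and Gilbert (AAAI'20) studied how to add $k$ seeds to $\mu$ campaigns so that as many of the $n$ users as possible are reached by at least $\nu$ campaigns or by none. For heterogeneous campaigns they excluded ratio $n^{-o(1)}$ for $\nu\ge3$ under Gap-ETH, which has since been refuted, and ratio $n^{-\epsilon}$ for $\nu\ge4$ and some $\epsilon>0$ under an average-case assumption. Their algorithm has ratio $\Omega(n^{-(\nu-2)/2})$, which is trivial for $\nu\ge4$.

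We strengthen both sides. For all $\nu\ge3$, a reduction from Label Cover excludes ratio $n^{-c/(\log\log n)^2}$ for some $c>0$, assuming only that 3SAT cannot be solved in time $2^{O(m^\delta)}$ for some $\delta>0$. Under the Projection Games Conjecture it excludes ratio $n^{-\epsilon}$. Under the planted CSP conjecture of Feldman, Perkins and Vempala, the hardness exponent is $1-O(\sqrt{\log\nu/\nu})$, and under its version for constant-size alphabets it is at least $1-\sqrt{8/(\nu-1)}$. We complement this with an algorithm whose exponent is at most $1/(1+\sqrt{2/(\nu-1)})$. Under the last conjecture, the best polynomial-time ratio is therefore $n^{-1+\Theta(1/\sqrt\nu)}$.
\end{abstract}

\section{Introduction}
When several viewpoints spread through a social network, each tends to stay in its own community. Garimella et al.~\cite{GGPT} asked how a few extra seeds can repair this for two campaigns in the independent cascade model~\cite{KKT}, and they gave constant-factor approximations. Becker et al.~\cite{BCDG} extended the question to $\mu$ campaigns. In their \BAL{} problem, a user counts as balanced if at least $\nu$ campaigns reach her or none does.

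Their main theorem concerns the \emph{heterogeneous} setting, where every campaign has its own propagation probabilities. It is a reduction from Densest $k$-Subhypergraph with two consequences. For $\nu\ge3$, ratio $n^{-o(1)}$ is impossible under Gap-ETH. For $\nu\ge4$, ratio $n^{-\epsilon}$ is impossible for an unspecified $\epsilon=\epsilon(\nu)>0$ if certain random local functions are one-way~\cite{App}. They also achieve ratio $\Omega(n^{-(\nu-2)/2})$. For $\nu\ge4$ this is no better than starting $\nu$ campaigns at a single node, and they leave this range as their first open problem.

The first consequence has since lost its hypothesis, because recent preprints refute ETH and hence Gap-ETH~\cite{OAI,Cla}; see also~\cite{MIT}. The best surviving worst-case bound known to us is $2^{-(\log n)^{1-\epsilon}}$. It comes from Manurangsi's revised theorem on Densest $k$-Subgraph~\cite{Man}, which assumes that 3SAT has no $2^{O(m^\delta)}$-time algorithm for \emph{any} $\delta<1$.

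\paragraph{Our Contribution.}
Let $d:=\nu-1$. We first treat all $\nu\ge3$ by reducing from Label Cover (Section~\ref{sec:lc}). If 3SAT has no $2^{O(m^\delta)}$-time algorithm for \emph{some} $\delta>0$, then ratio $n^{-c/(\log\log n)^2}$ is impossible for some $c>0$. This is a larger gap than the one inherited from~\cite{Man}, under a weaker assumption. Under the Projection Games Conjecture the gap is polynomial already for $\nu=3$.

We then determine how the exponent grows with $\nu$. Under a planted CSP conjecture, the exponent is at least $1-\sqrt{8/d}$ (Section~\ref{sec:planted}). Unconditionally, we achieve ratio $\tilde\Omega(n^{-\gamma_\nu})$ for an explicit $\gamma_\nu\le1/(1+\sqrt{2/d})$ (Section~\ref{sec:alg}). For $\nu=3,4,5$ our exponents are $1/3$, $2/5$ and $6/13$, compared with $1/2$, $1$ and $3/2$ in~\cite{BCDG}. For large $\nu$, the distances of our two bounds from $1$ differ by a factor $2+o(1)$.

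\paragraph{Related work.}
The core of the problem is to cover many elements in several set systems at once. Cygan et al.~\cite{CGL} study the minimization version of this task. Our algorithm guesses a few optimal seeds and passes to their common neighborhood, an idea from the log-density method of Bhaskara et al.~\cite{BCCFV}. We alternate this step with a splitting step that either finds a good cover or guarantees that the next guess shrinks the ground set.

Representing labels by sets is standard in hardness proofs for coverage~\cite{Fei}. The difficulty here is that a solution may spend its whole budget on a small part of the constraint graph. We show that such a solution reveals a small dense subgraph, and we recurse on it. This resembles the decomposition into small non-expanding sets of Arora, Barak and Steurer~\cite{ABS}. Our average-case reduction follows Applebaum~\cite{App} in stacking independent instances on one hypergraph. Predicates given by linear codes were used for integrality gaps of Densest $k$-Subgraph in~\cite{BCGVZ}.

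\section{Preliminaries}\label{sec:prelim}
Logarithms are binary unless a base is shown. Hidden constants may depend on $\mu$ and $\nu$.

\subsection{Independent Cascade model}
Let $G=(V,E)$ be a directed graph with $n$ nodes. Campaign $i\in[\mu]$ has probabilities $p_i:E\to[0,1]$. In an \emph{outcome profile}, each arc $e$ is live for campaign $i$ with probability $p_i(e)$, independently. A campaign reaches the nodes that are reachable from its seeds along its live arcs~\cite{KKT}. An instance is \emph{deterministic} if all probabilities are $0$ or $1$.

\subsection{The \BAL{} problem}
Fix constants $\mu\ge\nu\ge3$, and recall that $d=\nu-1$.

\boxit{\BAL}{
Input: Graph $G$, probabilities $(p_i)_{i\in[\mu]}$, initial seed sets $(I_i)_{i\in[\mu]}$, budget $k$.\par
Find: $\SSS=(S_i)_{i\in[\mu]}$ with $\sum_i|S_i|\le k$ maximizing $\Phi(\SSS)$, the expected number of nodes reached by no campaign or by at least $\nu$ campaigns when campaign $i$ starts from $I_i\cup S_i$.}

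An $\alpha$-approximation runs in polynomial time and returns a solution of at least $\alpha$ times the optimal value. We may assume $\nu\le k\le\nu n$, since smaller budgets allow exhaustive search and larger ones balance every node.

\paragraph{From Set Systems to Networks.}
Both reductions use the following transform $\tau$. Its input is a finite set $\Omega$, indexed families $\FFF_1,\dots,\FFF_h$ of subsets of $\Omega$ with $1\le h\le d$, and a budget $k$.
\begin{itemize}
\item There is a node for each element of $\Omega$ and for each member of each family.
\item For $C\in\FFF_i$ and $\omega\in C$, the arc $(C,\omega)$ has probability $1$ for campaign $i$ and $0$ for all others.
\item We set $I_i=V$ for $h<i\le\nu$ and $I_i=\emptyset$ otherwise. The budget is $k$.
\end{itemize}
Let $\cov(\SSS):=\big|\bigcap_{i\le h}\bigcup_{C\in S_i\cap\FFF_i}C\big|$.

\begin{lemma}\label{lem:tau}
Every feasible $\SSS$ satisfies $\cov(\SSS)\le\Phi(\SSS)\le\cov(\SSS)+k$.
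\end{lemma}
\begin{proof}
Elements counted by $\cov$ are reached by campaigns $1,\dots,\nu$. Conversely, consider a balanced node that lies in no $S_i$; this leaves out at most $k$ nodes. Campaign $\nu$ reaches it and no campaign $i>\nu$ does, so all of $1,\dots,h$ reach it. Nodes representing sets have no incoming arcs. Hence the node is an element counted by $\cov$.
\end{proof}

\section{Hardness of Approximation for the Heterogeneous Case}\label{sec:hard}

\subsection{Three or more campaigns}\label{sec:lc}
\boxit{\LC}{
Input: Biregular bipartite multigraph with vertex set $W=W_1\cup W_2$ and edge set $F$, alphabet $\Sigma$, maps $\pi_e:\Sigma\to\Sigma$ for $e\in F$.\par
Find: $f:W\to\Sigma$ of maximum \emph{value}, the fraction of edges $e=(u,w)$ with $\pi_e(f(u))=f(w)$.}

The size of an instance is $|W|+|F|+|\Sigma|$, and it is \emph{satisfiable} if some labeling has value $1$. We may assume that all vertices have the same degree $\Delta$. Indeed, take $|W_2|$ copies of $W_1$ and $|W_1|$ copies of $W_2$, and put a copy of $F$ between every left and every right copy. All degrees become $|F|$, the optimal value is unchanged, and the size is at most cubed.

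For nonempty $Z\subseteq W$, let $F(Z)$ be the set of edges inside $Z$ and let $\dens(Z):=|F(Z)|/|Z|$. Given a bound $N$ on the size, we apply $\tau$ to the following system.
\begin{itemize}
\item The ground set is $F(Z)\times\Sigma\times[N^2]$, and the budget is $|Z|$.
\item For $u\in Z\cap W_1$ and $a\in\Sigma$, the family $\FFF_1$ contains the set of all $(e,\pi_e(a),j)$ with $u\in e$.
\item For $w\in Z\cap W_2$ and $a\in\Sigma$, the family $\FFF_2$ contains the set of all $(e,a,j)$ with $w\in e$.
\end{itemize}
The network has at most $2N^4$ nodes. In the next two statements, $r$ is an integer with $1\le r\le N/6$, and $g:=6r$. We suppose that a polynomial-time algorithm achieves ratio $1/r$ on all deterministic \BAL{} instances with at most $2N^4$ nodes. The lemma, proved in Appendix~\ref{app:hard}, says that one call either labels $Z$ well or finds a much smaller set that is still dense.

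\begin{lemma}\label{lem:step}
Consider a satisfiable $\Delta$-regular instance of size at most $N$. Let $F(Z)\ne\emptyset$ and $B\ge g\Delta/\dens(Z)$. In time polynomial in $N$, we can find either
\begin{enumerate}
\item[(1)] a labeling of $Z$ that satisfies at least $\Delta|Z|/B^5$ edges of $F(Z)$, or
\item[(2)] a nonempty $Z'\subseteq Z$ with $|Z'|<|Z|/B$ and $\dens(Z')\ge\dens(Z)/g$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lc}
Given a satisfiable regular \LC{} instance of size at most $N$, we can find, in time polynomial in $N$, a labeling of value at least $2^{-11-10\sqrt{\log N\cdot\log(6r)}}$.
\end{theorem}
\begin{proof}
Let $J:=\lceil\sqrt{\log N/\log g}\,\rceil$ and $B:=4g^J$. Let $Z_0$ be the set of unlabeled vertices, initially $W$. While $|F(Z_0)|\ge|F|/2$, we do the following.

Since $|F|=\Delta|W|/2$, we have $\dens(Z_0)\ge\Delta/4$. Apply Lemma~\ref{lem:step} to $Z_0$, and whenever outcome~(2) occurs, apply it again to the new set. After $j<J$ such steps the density is at least $\Delta/(4g^j)$, so the condition on $B$ holds. After $J$ steps we would have a nonempty set of size less than $N/B^J\le N/g^{J^2}\le1$, which is impossible. Hence outcome~(1) occurs for some $Z\subseteq Z_0$. Fix this labeling and remove $Z$ from $Z_0$.

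Such an iteration removes at most $\Delta|Z|$ edges from $F(Z_0)$ and satisfies at least $\Delta|Z|/B^5$ new edges. More than $|F|/2$ edges are removed in total, so the final value is at least $1/(2B^5)$, however the remaining vertices are labeled. Since $g\le N$, we have $J\le2\sqrt{\log N/\log g}$. Thus $\log B\le2+2\sqrt{\log N\log g}$, and the claim follows.
\end{proof}

We combine this with two sources of hardness. The first is the PCP theorem with parallel repetition~\cite{Raz}, applied to 3SAT-5~\cite{Fei} and made regular as above. There are constants $c_0>0$ and $c_1\in\mathbb N$ such that, for every $\ell$, a 3SAT formula with $m$ clauses can be mapped in time $m^{O(\ell)}$ to a regular instance of size at most $m^{c_1\ell}$. This instance is satisfiable if the formula is, and has value at most $2^{-c_0\ell}$ otherwise.

The second is the Projection Games Conjecture~\cite{Mos}. We need only its weak form: for some $c_2>0$, it is NP-hard to distinguish satisfiable instances of size $N$ from those of value at most $N^{-c_2}$. After dividing $c_2$ by $3$, we may take these instances to be regular.

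\begin{corollary}\label{cor:lc}
Let $\mu\ge\nu\ge3$. The following hold even for deterministic instances of \BAL.
\begin{enumerate}
\item[(1)] If 3SAT cannot be decided in time $2^{O(m^\delta)}$ for some $\delta>0$, then there is no $n^{-c/(\log\log n)^2}$-approximation for some $c=c(\delta)>0$.
\item[(2)] If the Projection Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, then there is no $n^{-\epsilon}$-approximation for some absolute constant $\epsilon>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that the approximation exists; instances of bounded size can be solved exactly. Run the procedure of Theorem~\ref{thm:lc}, rejecting if a step fails. Accept if the value of its labeling exceeds the soundness bound. It remains to check that satisfiable instances are accepted.

(1) Take $\ell=\lceil m^{\delta/2}\rceil$ and $N=m^{c_1\ell}$. The running time is $N^{O(1)}=2^{O(m^\delta)}$. Since $\log\log N\ge(\delta/2)\log m$, for large $m$ we can choose $r$ with
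\[
\log r\le\frac{5c\log N}{(\log\log N)^2}\le\frac{20c\log N}{\delta^2\log^2m}.
\]
Hence $\sqrt{\log N\log(6r)}\le\sqrt{20c}\,c_1\ell/\delta+o(\ell)$. For small enough $c$, the value found exceeds $2^{-c_0\ell}$.

(2) Take $r=\lceil(2N^4)^\epsilon\rceil$. The value found is at least $N^{-20\sqrt\epsilon-o(1)}$, which exceeds $N^{-c_2}$ for small enough $\epsilon$.
\end{proof}

\subsection{Many campaigns}\label{sec:planted}
Fix a prime power $q$ and a linear code $\Gamma\subsetneq\mathbb F_q^h$. The code is \emph{$t$-wise uniform} if any $t$ coordinates of a random codeword are independent and uniform. A \emph{sample} is a pair $(x,y)$, where the \emph{scope} $x$ is a uniform tuple of $h$ distinct indices from $[N]$. In a \emph{null} sample, $y\in\mathbb F_q^h$ is uniform. In a \emph{planted} sample with secret $\sigma\in\mathbb F_q^N$ and noise $\eta$,
\[
y=(\sigma_{x_1},\dots,\sigma_{x_h})+\xi,
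\]
where $\xi$ is uniform in $\Gamma$ with probability $1-\eta$ and uniform in $\mathbb F_q^h$ otherwise.

\boxit{Planted CSP Conjecture over $\mathbb F_q$}{
Fix $t\ge2$, a $t$-wise uniform code $\Gamma$, $\eta\in(0,1)$ and $\beta<(t+1)/2$. No randomized polynomial-time algorithm that uses $O(N^\beta)$ samples tells null from planted with probability at least $2/3$, both in the null case and for every secret.}

For $q=2$ this is a special case of Conjecture~1.5 of Feldman, Perkins and Vempala~\cite{FPV}. For $q>2$ it is the direct analogue. Sum-of-squares lower bounds for the associated refutation problem hold up to the same threshold over every alphabet~\cite{KMOW}.

Let $\Gamma$ have length $h\le d$ and dimension $z<h$, and fix $1<\beta<(t+1)/2$. Put $M:=\lceil N^\beta\rceil$ and $\ell:=\lceil\frac{\beta-1}{h}\log_qN\rceil$. A \emph{stack} consists of $M$ independent scopes, each with vectors $y^1,\dots,y^\ell$, one per \emph{layer}. In the distribution $\mathcal D_j$, the first $j$ layers are planted with independent uniform secrets and the others are null. The layers are independent given the scopes. We apply $\tau$ to the following system.
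\begin{itemize}
\item The ground set consists of the $M$ entries of the stack, and the budget is $hN$.
\item For $i\in[h]$, $v\in[N]$ and $a\in\mathbb F_q^\ell$, the family $\FFF_i$ contains the set $C_{i,v,a}$ of entries with $x_i=v$ and $(y_i^1,\dots,y_i^\ell)=a$.
\end{itemize}
The network has $n=M+hNq^\ell=\Theta(N^\beta)$ nodes. The next lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:gap}
Let $\eta':=\log_q\frac1{1-\eta}$, and suppose $\eta'<1$. With probability $1-o(1)$, the optimum of $\Phi$ is
\begin{enumerate}
\item[(1)] $\Omega\big(N^{1+(\beta-1)(1-(z+\eta')/h)}\big)$ under $\mathcal D_\ell$, and
\item[(2)] $O(N\log N)$ under $\mathcal D_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:planted}
Assume the Planted CSP Conjecture over $\mathbb F_q$. Let $t\ge2$, and let $\Gamma$ be a $t$-wise uniform linear code over $\mathbb F_q$ of length $h\le\nu-1$ and dimension $z<h$. Then \BAL{} has no randomized $n^{-\lambda}$-approximation for any constant
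\[
\lambda<\frac{t-1}{t+1}\Big(1-\frac zh\Big).
\]
\end{theorem}
\begin{proof}
Suppose that there is one, with success probability $2/3$. Choose $\beta$ close to $(t+1)/2$ and $\eta$ small, so that $\lambda<(1-1/\beta)(1-(z+\eta')/h)$. Consider the test that runs the approximation on the network of a stack and accepts if the value found exceeds $N\log^2N$. Let $a_j$ be its acceptance probability under $\mathcal D_j$. Lemma~\ref{lem:gap} gives $a_\ell-a_0\ge1/2$ for large $N$.

Now take $M$ samples from an unknown source. Draw a uniform $\sigma'\in\mathbb F_q^N$ and add $(\sigma'_{x_1},\dots,\sigma'_{x_h})$ to each $y$. Null samples stay null, and planted samples receive a fresh uniform secret. Choose $j\in[\ell]$ uniformly and use these samples as layer $j$. On the same scopes, generate planted layers below $j$ and null layers above $j$, and run the test.

The acceptance probability is $\frac1\ell\sum_{j}a_j$ for a planted source and $\frac1\ell\sum_ja_{j-1}$ for a null source. These differ by at least $1/(2\ell)$. Repeat the experiment on $O(\ell^2)$ fresh batches from the source, and on as many null batches that we generate ourselves. With probability at least $2/3$, this estimates both acceptance probabilities within $1/(10\ell)$ and so identifies the source. We have used $O(N^\beta\log^2N)$ samples, contradicting the conjecture.
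\end{proof}

\begin{corollary}\label{cor:planted}
Let $\mu\ge\nu\ge4$. There is no randomized $n^{-\lambda}$-approximation for \BAL
\begin{enumerate}
\item[(1)] for any $\lambda<1/9$, nor for some $\lambda=1-O(\sqrt{\log\nu/\nu})$ with an absolute hidden constant, if the conjecture holds over $\mathbb F_2$;
\item[(2)] for $\lambda=1-\sqrt{8/d}$, if the conjecture holds over some $\mathbb F_q$ with $q\ge d$.
\end{enumerate}
\end{corollary}
\begin{proof}
The bound in Theorem~\ref{thm:planted} exceeds $1-\frac2{t+1}-\frac zh$. For~(2), take the Reed--Solomon code of length $d$ and dimension $t=\lfloor\sqrt{2d}\rfloor$. It is $t$-wise uniform, we have $2\le t<d$, and both subtracted terms are at most $\sqrt{2/d}$.

For~(1), the even-weight code of length $3$ has $t=z=2$ and gives $1/9$. For large $d$, take a Reed--Solomon code of length $d$ and dimension $t=\lceil\sqrt{d/\log d}\,\rceil$ over the field of size $2^{\lceil\log d\rceil}$. Apply a nonzero $\mathbb F_2$-linear functional to each coordinate. The resulting binary code is $t$-wise uniform and has dimension at most $t\lceil\log d\rceil$.
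\end{proof}

\section{Approximation Algorithm for the Heterogeneous Case}\label{sec:alg}
For $0\le j\le d-1$, let $H_j:=\sum_{i=0}^j\frac d{d-i}$, and define
\[
\gamma=\gamma_\nu:=\max_{1\le j\le d-1}\frac j{H_j}.
\]
Since $\frac d{d-i}\ge1+\frac id$, we have $H_j/j>1+\frac1j+\frac j{2d}\ge1+\sqrt{2/d}$. Hence $\gamma<1/(1+\sqrt{2/d})$. This section proves the following theorem.

\begin{theorem}\label{thm:alg}
For all constants $\mu\ge\nu\ge3$, there is a polynomial-time algorithm for \BAL{} that achieves ratio $\Omega(n^{-\gamma_\nu}/\log^{\nu-1}n)$ with probability at least $1-2^{-n}$.
\end{theorem}

\paragraph{Sampling a Set System.}
Sample $Q:=8(\mu+2)n^3$ outcome profiles, and let $\tilde\Phi$ be the average of the objective over them. By Hoeffding's inequality, a fixed $\SSS$ has $|\tilde\Phi(\SSS)-\Phi(\SSS)|>1/4$ with probability at most $2e^{-(\mu+2)n}$. There are at most $2^{\mu n}$ solutions. So with probability at least $1-2^{-n}$,
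\begin{equation}\label{eq:sample}
|\tilde\Phi(\SSS)-\Phi(\SSS)|\le1/4\quad\text{for all }\SSS.
\end{equation}
Let $\Omega:=V\times[Q]$, and give $Y\subseteq\Omega$ the weight $w(Y):=|Y|/Q$, so that $w(\Omega)=n$. A campaign reaches $(v,j)$ if it reaches $v$ in the $j$th profile. Let $Y_i$ be the set of elements that campaign $i$ reaches from $I_i$. Let $C_{i,u}$ be the set that it reaches from $I_i\cup\{u\}$, and let $\FFF_i:=\{C_{i,u}:u\in V\}$.

\paragraph{Splitting into a Core and Thin Parts.}
Let $\Lambda:=d(\lfloor\log|\Omega|\rfloor+2)+1=O(\log n)$. The following lemma, proved in Appendix~\ref{app:alg}, separates the elements that are cheap to cover from those on which some campaign has only light sets.

\begin{lemma}\label{lem:split}
Let $Y\subseteq\Omega$, let $D$ be a set of $s\in[d]$ campaigns, and let $\theta>0$. In polynomial time we can write $Y$ as a union of at most $\Lambda$ parts, one \emph{core} $K$ and the others \emph{thin}, as follows.
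\begin{enumerate}
\item[(1)] Each thin part $P$ comes with a campaign $i\in D$ such that $w(P\cap C)<\theta$ for all $C\in\FFF_i$.
\item[(2)] If $K\ne\emptyset$, we obtain at most $\lfloor k/d\rfloor$ sets from each $\FFF_i$, $i\in D$, such that the elements of $K$ covered in all these families have weight at least
\[
\min\Big\{w(K),\ \frac{(k\theta)^s}{(4d)^s\,w(K)^{s-1}}\Big\}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Narrowing the Ground Set.}
Fix a target value $A$. We define thresholds by
\begin{equation}\label{eq:b}
b_0:=n,\qquad (k\,b_{j+1})^{d-j}=A\,b_j^{\,d-j-1}\quad(0\le j<d).
\end{equation}
They are roots of bounded degree of rational numbers, so comparisons with them can be made exactly. They are chosen so that a core of weight between $A$ and $b_j$ yields value $\Omega(A)$ when $d-j$ campaigns remain. On a thin part we guess one seed instead. This costs a factor $k$ in the optimum, but it reduces the weight of the ground set to less than $b_{j+1}$.

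\boxit{Narrow$(Y,D,\SSS)$}{
1. Let $j:=d-|D|$. Apply Lemma~\ref{lem:split} to $Y$ and $D$ with $\theta=b_{j+1}$.\par
2. If the core is nonempty, record $\SSS$ together with the seeds of the sets from Lemma~\ref{lem:split}(2).\par
3. If $|D|\ge2$, then for every thin part $P$, with campaign $i$, and every $u\in V$, call \textsc{Narrow}$(P\cap C_{i,u},\,D\setminus\{i\},\,\SSS')$, where $\SSS'$ is $\SSS$ with $u$ added to $S_i$.}

We start from calls \textsc{Narrow}$(Y_c,D,\emptyset)$ with $|D|=d$ and $c\notin D$. Each leads to $O((\Lambda n)^{d-1})$ calls. A solution recorded at depth $j$ has at most $j+(d-j)\lfloor k/d\rfloor\le k$ seeds. The elements counted in Lemma~\ref{lem:split}(2) are reached by $c$, by the $j$ campaigns with a guessed seed, and by the $d-j$ remaining ones. They therefore count towards $\tilde\Phi$.

The exponent $\gamma$ comes from solving~\eqref{eq:b}; see Appendix~\ref{app:alg}.

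\begin{lemma}\label{lem:thresholds}
If $k\le A\le n$, then some $J\in[d]$ satisfies $k^{J-1}A\le k^Jb_J\le n^\gamma A$.
\end{lemma}

\begin{lemma}\label{lem:narrow}
Let $U\subseteq Y_c$ have weight $T$, and suppose that for each $i\in D$ it is covered by at most $k$ sets of $\FFF_i$. If $k\le A\le T/(\Lambda^dn^\gamma)$, then \textsc{Narrow}$(Y_c,D,\emptyset)$ records a solution with $\tilde\Phi\ge A/(4d)^d$.
\end{lemma}
\begin{proof}
Let $J$ be as in Lemma~\ref{lem:thresholds}, and let $T_j:=T/(\Lambda k)^j$. That lemma and the bound on $A$ give
\[
T_j/\Lambda\ge n^\gamma A/k^{J-1}\ge A\quad(j<J),\qquad T_J\ge n^\gamma A/k^J\ge b_J.
\]
Say that a call at depth $j<J$ is \emph{good} if its ground set $Y$ has $w(Y)\le b_j$ and $w(U\cap Y)\ge T_j$. The initial call is good. Consider a good call of largest depth $j$. One of its parts meets $U$ in weight at least $T_j/\Lambda$.

Suppose that this is a thin part $P$, with campaign $i$. One of the at most $k$ sets $C\in\FFF_i$ that cover $U$ satisfies
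\[
T_{j+1}\le w(U\cap P\cap C)\le w(P\cap C)<b_{j+1}.
\]
If $j+1=J$, this contradicts $T_J\ge b_J$. If $j+1<J$, the call on $P\cap C$ is a deeper good call, which is also a contradiction.

So the part is the core, and $A\le w(K)\le b_j$. By~\eqref{eq:b}, the bound of Lemma~\ref{lem:split}(2) with $s=d-j$ is at least $A/(4d)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm returns the best of the following candidates with respect to $\tilde\Phi$:
\begin{itemize}
\item the empty solution;
\item a solution $\SSS_0$ that seeds campaigns $1,\dots,\nu$ at the same $\lfloor k/\nu\rfloor$ nodes;
\item all solutions recorded by \textsc{Narrow}$(Y_c,D,\emptyset)$, over all pairs $(c,D)$ and integers $A\in[k,n]$.
\end{itemize}
Note that $\tilde\Phi(\SSS_0)\ge\max\{1,k/(2\nu)\}$.

Let $\SSS^*$ maximize $\Phi$, and consider the elements counted by $\tilde\Phi(\SSS^*)$. Those lying in no $Y_c$ are also counted by $\tilde\Phi(\emptyset)$. Each of the others lies in some $Y_c$ and is reached by a set $D$ of $d$ further campaigns. There are at most $\mu^\nu$ pairs $(c,D)$. For one of them, the set $U$ of such elements therefore has weight
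\[
T\ge\big(\tilde\Phi(\SSS^*)-\tilde\Phi(\emptyset)\big)/\mu^\nu.
\]
For $i\in D$, the sets $C_{i,u}$ with $u\in S_i^*$ cover $U$. If $S_i^*=\emptyset$, any single set of $\FFF_i$ does.

Let $A:=\lfloor T/(\Lambda^dn^\gamma)\rfloor$. If $A<k$, then $\tilde\Phi(\SSS_0)\ge T/(2\nu\Lambda^dn^\gamma)$. Otherwise Lemma~\ref{lem:narrow} gives a candidate of value at least $T/(2(4d\Lambda)^dn^\gamma)$. As the empty solution is a candidate too, the output $\SSS$ satisfies $\tilde\Phi(\SSS)=\Omega(\tilde\Phi(\SSS^*)/(\Lambda^dn^\gamma))$.

Finally, $\tilde\Phi(\SSS)\ge1$ and $\Phi(\SSS^*)\ge1$. So~\eqref{eq:sample} gives $\Phi(\SSS)\ge\frac34\tilde\Phi(\SSS)$ and $\tilde\Phi(\SSS^*)\ge\frac34\Phi(\SSS^*)$.
\end{proof}

Together with Corollary~\ref{cor:planted}, we obtain the following.

\begin{theorem}
Let $\mu\ge\nu\ge4$, and let $\lambda^*$ be the infimum of all $\lambda$ for which \BAL{} has a randomized $n^{-\lambda}$-approximation. If the Planted CSP Conjecture holds over some $\mathbb F_q$ with $q\ge\nu-1$, then
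\[
1-\sqrt{\frac8{\nu-1}}\ \le\ \lambda^*\ \le\ \Big(1+\sqrt{\frac2{\nu-1}}\Big)^{-1}.
\]
The upper bound needs no assumption.
\end{theorem}

\section{Conclusion and Future Works}
The approximation exponent of heterogeneous \BAL{} is below $1$ for every $\nu$. Under the Planted CSP Conjecture over constant-size fields, it equals $1-\Theta(1/\sqrt\nu)$. Almost-polynomial hardness for $\nu\ge3$ survives the refutation of ETH, and it needs only that 3SAT has no $2^{O(m^\delta)}$-time algorithm for some $\delta>0$.

Two questions remain. We have located the constant in front of $1/\sqrt\nu$ only between $\sqrt2$ and $2\sqrt2$. Also, our polynomial bound for $\nu=3$ relies on the Projection Games Conjecture, and it would be good to derive it from the hardness of 3SAT alone.

\appendix
\section{Deferred Proofs for Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
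A satisfying labeling selects $|Z|$ sets with $\cov=N^2|F(Z)|$. By Lemma~\ref{lem:tau}, the approximation algorithm returns a solution with $\cov\ge N^2|F(Z)|/r-N$. Its sets define lists $L(v)\subseteq\Sigma$ for $v\in Z$, whose sizes $s_v$ sum to at most $|Z|$. For $e=(u,w)\in F(Z)$, let
\[
c_e:=|\pi_e(L(u))\cap L(w)|\le\min\{s_u,s_w\}.
\]
Then $\cov=N^2\sum_ec_e$, and so
\[
\sum_{e\in F(Z)}c_e\ge\frac{|F(Z)|}r-\frac1N\ge\frac{|F(Z)|}{2r}=\frac{3|F(Z)|}g.
\]
Call an edge \emph{light} if both lists have size at most $B^2$, and \emph{heavy} if both have size more than $B$. Any other edge has $c_e\le B$ and touches one of the at most $|Z|/B^2$ vertices with $s_v>B^2$. These edges contribute at most $\Delta|Z|/B\le|F(Z)|/g$ to the sum, by the condition on $B$. Hence the light edges or the heavy edges contribute at least $|F(Z)|/g$.

\emph{Light edges.} Label each vertex uniformly from its list, or arbitrarily if the list is empty. A light edge is satisfied with probability at least $c_e/B^4$. The expected number of satisfied edges is thus at least $|F(Z)|/(gB^4)\ge\Delta|Z|/B^5$. The method of conditional expectations gives outcome~(1).

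\emph{Heavy edges.} For integers $j\ge1$, let $Z_j:=\{v\in Z:s_v>B,\ s_v\ge j\}$. Each $Z_j$ has fewer than $|Z|/B$ vertices. Moreover,
\[
\sum_j|Z_j|\le|Z|,\qquad
\sum_j|F(Z_j)|=\sum_{(u,w)\text{ heavy}}\min\{s_u,s_w\}\ge\frac{|F(Z)|}g.
\]
So some nonempty $Z_j$ has density at least $\dens(Z)/g$, which is outcome~(2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By the choice of $\ell$, we have $N^{\beta-1}\le q^{\ell h}\le q^hN^{\beta-1}$.

(1) Let $\sigma^1,\dots,\sigma^\ell$ be the secrets. For all $i$ and $v$, select $C_{i,v,a}$ with $a=(\sigma_v^1,\dots,\sigma_v^\ell)$. This uses $hN$ seeds. An entry is covered in all families if $\xi=0$ in each of its layers. These events are independent, and each has probability at least $((1-\eta)q^{-z})^\ell=q^{-\ell(z+\eta')}$. Their expected number is therefore $\Omega(N^{\beta-(\beta-1)(z+\eta')/h})$. This is the claimed bound and it tends to infinity, so a Chernoff bound and Lemma~\ref{lem:tau} finish this case.

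(2) Fix a selection of $k_i$ sets from each $\FFF_i$ with $\sum_ik_i\le hN$. Then $\prod_ik_i\le N^h$. Under $\mathcal D_0$ the entries are independent. For large $N$, each is covered in all families with probability at most
\[
\frac{\prod_ik_i}{N(N-1)\cdots(N-h+1)\,q^{\ell h}}\le2N^{1-\beta}.
\]
Thus $\cov$ has expectation at most $4N$, and the Chernoff bound gives $\Pr[\cov\ge R]\le2^{-R}$ for $R\ge24N$. There are at most $(n+1)^{hN}=2^{O(N\log N)}$ selections. A union bound with a suitable $R=O(N\log N)$, together with Lemma~\ref{lem:tau}, proves the claim.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Start with $R:=Y$ and proceed in rounds. In a round, do the following for each $i\in D$. Set $P_i:=R$. While some $C\in\FFF_i$ has $w(P_i\cap C)\ge\theta$, mark $C$ and remove its elements from $P_i$. Then output $P_i$ as a thin part, which satisfies~(1). At most $w(R)/\theta$ sets of $\FFF_i$ are marked in this round, and they cover $R\setminus P_i$.

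At the end of the round let $K:=R\setminus\bigcup_iP_i$. If $w(K)\ge w(R)/2$, stop with core $K$. Otherwise set $R:=K$ and begin a new round. Every round but the last more than halves $|R|$, and a round with $R=\emptyset$ is the last. So there are at most $\lfloor\log|\Omega|\rfloor+2$ rounds and at most $\Lambda$ parts, whose union is $Y$.

For~(2), each family has at most $2w(K)/\theta$ sets marked in the last round, and they cover $K$. Treat the campaigns of $D$ in turn, starting with all of $K$ surviving. Assign each surviving element to a marked set of the current family that contains it, and keep only the $\lfloor k/d\rfloor$ heaviest classes. Since $\lfloor k/d\rfloor\ge k/(2d)$, each step keeps at least a fraction $\min\{1,k\theta/(4d\,w(K))\}$ of the weight. After $s$ steps we obtain the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}]
Let $\kappa:=\log_nk>0$ and $x_j:=\log_n(b_j/A)$. Then $0\le x_0\le1-\kappa$, and~\eqref{eq:b} reads
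\[
x_{j+1}=\frac{d-j-1}{d-j}\,x_j-\kappa.
\]
For $j+1<d$, this says $\frac{x_j}{d-j}=\frac{x_{j+1}+\kappa}{d-j-1}$. Telescoping gives
\begin{equation}\label{eq:tele}
1\ge x_0+\kappa=\kappa H_j+\frac d{d-j}\,x_j\qquad(0\le j\le d-1).
\end{equation}
Let $J\ge1$ be the least index with $x_J\le0$; it exists because $x_d=-\kappa$. Since $x_{J-1}\ge0$, we have $x_J=(\zeta-1)\kappa$ for some $\zeta\in[0,1]$. Therefore
\[
\log_n(k^Jb_J/A)=(J-1+\zeta)\kappa.
\]
This proves the first inequality. For the second, we show that $(J-1+\zeta)\kappa\le\gamma$, using $j\le\gamma H_j$ for $0\le j\le d-1$.

If $J=d$, then $\zeta=0$, and~\eqref{eq:tele} with $j=d-1$ gives $(d-1)\kappa\le\gamma\kappa H_{d-1}\le\gamma$. If $J<d$, then $H_J-H_{J-1}=d/(d-J)$, so~\eqref{eq:tele} with $j=J$ gives $\kappa(\zeta H_J+(1-\zeta)H_{J-1})\le1$. Hence
\[
(J-1+\zeta)\kappa=\kappa\big(\zeta J+(1-\zeta)(J-1)\big)\le\gamma\kappa\big(\zeta H_J+(1-\zeta)H_{J-1}\big)\le\gamma.\qedhere
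\]
\end{proof}

\end{document}
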